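\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Psib}{\Psi_{\mathrm{b}}}
\allowdisplaybreaks

\title{\bf Exact worst-case learning rates of Maximum Correntropy Criterion Regression with tending-to-zero scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For maximum correntropy criterion regression (MCCR) with sample size $n$, a tending-to-zero scale parameter $\sigma$ and a hypothesis space of entropy exponent $s\in(0,2)$, Jing and Yang proved the learning rate $(n\sigma^4)^{-2/(2+s)}$. We determine the exact worst-case rate under the same assumptions, up to constant factors, for all $n$ and all $\sigma\le1$. After truncation at one, it is $\min\{(n\sigma^3)^{-2/(2+s)},(n\sigma^{5/3+s})^{-3/5}\}$ for $s<4/3$ and $(n\sigma^{1+3s/2})^{-2/(2+s)}$ for $s>4/3$. At $s=4/3$ a logarithmic factor is necessary. We also find the exact rate for bounded noise densities. In both settings this gives a necessary and sufficient condition on $\sigma$ for uniform consistency.
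\end{abstract}

\section{Introduction}

Least squares regression is efficient under Gaussian noise, but a few outliers can ruin it. Maximum correntropy criterion regression (MCCR) is a robust alternative based on the correntropy of \cite{liu}. It replaces the squared loss by the bounded loss $\sigma^2(1-e^{-t^2/\sigma^2})$, whose scale parameter $\sigma$ decides how large a residual must be before it is ignored. \cite{feng15} developed its learning theory for large or diverging $\sigma$; see also \cite{feng21}. For fixed $\sigma$, mixtures of symmetric stable noises and a hypothesis space of entropy exponent $s$, \cite{fengying} obtained a squared error of order $n^{-2/(2+s)}$.

Less is known when $\sigma\to0$. \cite{feng20} analysed the estimator as a modal regression method. They allow skewed noise with a smooth density, and their bounds contain a smoothing bias. In kernel mode estimation and linear modal regression, the effective sample size is classically $n\sigma^3$, provided that the density is smooth and $\sigma$ decreases slowly enough \citep{parzen,kemp,yao}. The closest work to ours is \cite{jy}. For symmetric noise with a positive Fourier transform and $\sigma=n^\theta$, their Theorem 2 gives the rate
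\begin{equation}\label{old}
n^{-\frac{8\theta+2}{2+s}}=(n\sigma^4)^{-\frac2{2+s}},\qquad -\tfrac14<\theta<0.
\end{equation}
We know of no better bound in that setting.

This result leaves three questions. First, is the loss of $\sigma^4$ in the sample size real? Second, does the classical factor $\sigma^3$ remain valid for nonparametric spaces and irregular noise? Last, how fast may $\sigma$ decrease before consistency fails?

We answer them by proving matching upper and lower bounds. The rate \eqref{old} can be improved by a power of $n$ for every $s$ and $\theta$, with no additional assumption. The factor $\sigma^3$ is valid in general exactly when $s<4/3$, and even then it is too pessimistic for small $\sigma$. The upper bounds rest on two estimates. One shows that noise which increases the variance of the loss must also increase the curvature of the risk. The other is an entropy bound which uses the fact that few residuals are of order $\sigma$.

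Section 2 defines MCCR. Section 3 states the results and proves the upper bounds. Section 4 gives the examples that attain them, and Section 5 concludes.

\section{Definition of MCCR}

Consider the model
\[
Y=f^*(X)+\varepsilon,
\]
where $X$ lies in a compact metric space $\cX$ and $Y\in\mathbb R$. We observe an independent sample $z=\{(x_i,y_i)\}_{i=1}^n$ from the law $\rho$ of $(X,Y)$. Let $\cH$ be a compact subset of $C(\cX)$ and put $k_b(t)=e^{-t^2/b^2}$. An MCCR estimator is any
\begin{equation}\label{mccr}
f_z\in\mathop{\arg\min}_{f\in\cH}\frac1n\sum_{i=1}^n\sigma^2\bigl(1-k_\sigma(y_i-f(x_i))\bigr).
\end{equation}
Throughout, $0<\sigma\le1$. Write $P$ and $P_n$ for integration against $\rho$ and the empirical measure, and set
\[
g_f(x,y)=k_\sigma(y-f^*(x))-k_\sigma(y-f(x)).
\]
Then $\sigma^2Pg_f$ is the excess risk of $f$, and $f_z$ minimizes $P_ng_f$. In particular, $P_ng_{f_z}\le0$ if $f^*\in\cH$.

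\section{MCCR with symmetric noises}

\subsection{Definitions and assumptions}

Let $\rho_\cX$ be the law of $X$ and $\|\cdot\|$ the norm of $L^2_{\rho_\cX}$. The constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the parameters of the assumptions in force. They never depend on $n$, $\sigma$ or the confidence level. We use $\wedge$ and $\vee$ for minimum and maximum.

\begin{definition}[$l^2$-empirical covering number]
$\mathcal N_2(\cH,\eta)$ is the supremum, over all empirical measures $Q$ of finite sequences in $\cX$, of the least number of $L^2(Q)$-balls of radius $\eta$ with centres in $\cH$ that cover $\cH$.
\end{definition}

\begin{assumption}[Noise]
For every $x$, the function $\varphi_x(\xi)=\E(e^{i\xi\varepsilon}\mid X=x)$ is real and nonnegative. There are $c_0,C_0>0$ such that $\varphi_x(\xi)\ge C_0$ for all $x$ and all $|\xi|\le c_0$.
\end{assumption}

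\begin{assumption}[Complexity]
We have $f^*\in\cH$ and $\sup_{f\in\cH}\|f\|_\infty\le M$. There are $a>0$ and $s\in(0,2)$ such that $\log\mathcal N_2(\cH,\eta)\le a\eta^{-s}$ for all $\eta>0$.
\end{assumption}

Both assumptions follow from those of \citet[Theorem 2]{jy}, since the Fourier transform of a mixture is the mixture of the transforms. The next assumption is used only where stated.

\begin{assumption}[Bounded density]
For every $x$, the law of $\varepsilon$ given $X=x$ has a density bounded by a constant $B$.
\end{assumption}

\begin{definition}[Rates]
For real $n>0$ and $0<\sigma\le1$, let
\[
\Psi(n,\sigma)=1\wedge
\begin{cases}
(n\sigma^3)^{-\frac2{2+s}}\wedge(n\sigma^{\frac53+s})^{-\frac35},&0<s<\frac43,\\[3pt]
\bigl(n\sigma^3/\log(e/\sigma)\bigr)^{-\frac35},&s=\frac43,\\[3pt]
(n\sigma^{1+\frac{3s}2})^{-\frac2{2+s}},&\frac43<s<2,
\end{cases}
\]
and
\[
\Psib(n,\sigma)=1\wedge(n\sigma^3)^{-\frac2{2+s}}\wedge(n\sigma^{1+s})^{-\frac12}.
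\]
\end{definition}

The proofs involve the concentration of the noise at scale $\sigma$ and two conditional moments:
\begin{align*}
\mu(x)&=\E[k_\sigma(\varepsilon)\mid X=x],\\
D_x(u)&=\E[k_\sigma(\varepsilon)-k_\sigma(\varepsilon-u)\mid X=x],\\
V_x(u)&=\E[(k_\sigma(\varepsilon)-k_\sigma(\varepsilon-u))^2\mid X=x].
\end{align*}
Under Assumption 1, Fourier inversion gives, for $b\ge\sigma$ and $u\in\mathbb R$,
\begin{equation}\label{fourier}
\E[k_b(\varepsilon-u)\mid X=x]
=\frac b{2\sqrt\pi}\int e^{-b^2\xi^2/4}\cos(\xi u)\varphi_x(\xi)\,d\xi
\le\frac b\sigma\,\mu(x).
\end{equation}

\subsection{Theoretical results on convergence rates}

We state three theorems. The first compares curvature and variance.

\begin{theorem}
Under Assumption 1, for all $x$ and $|u|\le2M$ we have $\sigma\lesssim\mu(x)\le1$ and
\[
D_x(u)\gtrsim\sigma u^2,\qquad
D_x(u)\gtrsim\mu(x)^3\Bigl(1\wedge\frac{u^2}{\sigma^2}\Bigr),\qquad
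V_x(u)\le2\mu(x)\Bigl(1\wedge\frac{u^2}{\sigma^2}\Bigr).
\]
\end{theorem}

The first displayed inequality is contained in \cite{jy} and uses the Fourier method of \cite{fan} and \cite{fengying}. The other two show that the curvature is at least cubic in the concentration $\mu(x)$, while the variance is at most linear in it. This leads to the main result.

\begin{theorem}
Let Assumptions 1 and 2 hold. Let $n\ge1$, $0<\sigma\le1$, $0<\delta<1$ and $t=\log(2/\delta)$. With probability at least $1-\delta$, every minimizer in \eqref{mccr} satisfies
\begin{equation}\label{up}
\|f_z-f^*\|^2\lesssim\Psi(n,\sigma)+\min\Bigl\{\frac t{n\sigma^3},\Bigl(\frac t{n\sigma^{5/3}}\Bigr)^{3/5}\Bigr\}.
\end{equation}
If Assumption 3 also holds, then with probability at least $1-\delta$,
\begin{equation}\label{upb}
\|f_z-f^*\|^2\lesssim\Psib(n,\sigma)+\min\Bigl\{\frac t{n\sigma^3},\Bigl(\frac t{n\sigma}\Bigr)^{1/2}\Bigr\}.
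\end{equation}
\end{theorem}

Since $\|f_z-f^*\|\le2M$, the right sides may be replaced by $\Psi\log(2/\delta)$ and $\Psib\log(2/\delta)$. The expected squared errors are therefore $O(\Psi)$ and $O(\Psib)$. The next theorem shows that neither order can be lowered.

\begin{theorem}
Let $0<s<2$. There are $c,p_0,\sigma_0>0$, depending only on $s$, for which the following statements hold. Each inequality holds with probability at least $p_0$, simultaneously for all minimizers in \eqref{mccr}.
\begin{enumerate}
\item[(i)] For every $n\ge1$ and $0<\sigma\le1$ there is a problem $(\cX,\rho,\cH)$ with
\[
\|f_z-f^*\|^2\ge c\,\Psi(n,\sigma).
\]
\item[(ii)] Let $\sigma=n^\theta$ with $-1<\theta<0$. There is one problem, independent of $n$, with $\|f_z-f^*\|^2\ge c\,\Psi(n,\sigma)/\log n$ for infinitely many $n$.
\item[(iii)] Let $X$ be uniform on $[0,1]$, $\varepsilon\sim N(0,1)$ independent of $X$, $f^*=0$, and $\cH$ the unit H\"older ball of order $1/s$. If $n^{-1/(5+s)}\le\sigma\le\sigma_0$, then
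\[
\|f_z-f^*\|^2\ge c\,(n\sigma^3)^{-2/(2+s)}.
\]
\end{enumerate}
In (i) and (ii) the conditional noises are centred Gaussian, and Assumptions 1 and 2 hold with $M=c_0=1$, $C_0=e^{-1/2}$ and $a$ depending only on $s$. Both statements also hold with $\Psib$ in place of $\Psi$ and with $\varepsilon\sim N(0,1)$ independent of $X$.
\end{theorem}

These examples also satisfy the assumptions of \cite{jy}. Over the problems with the stated constants, the worst-case expected squared error of MCCR is thus of exact order $\Psi$. With Assumption 3 and $B\ge1$, it is of exact order $\Psib$. It tends to zero if and only if the condition in the following table holds.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting&Condition&Range for $\sigma=n^\theta$\\
\midrule
Assumptions 1--2, $s<4/3$&$n\sigma^{5/3+s}\to\infty$&$\theta>-3/(5+3s)$\\
Assumptions 1--2, $s=4/3$&$n\sigma^3/\log(e/\sigma)\to\infty$&$\theta>-1/3$\\
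Assumptions 1--2, $s>4/3$&$n\sigma^{1+3s/2}\to\infty$&$\theta>-2/(2+3s)$\\
Assumptions 1--3&$n\sigma^{1+s}\to\infty$&$\theta>-1/(1+s)$\\
\bottomrule
\end{tabular}
\end{center}

Each range is larger than $\theta>-1/4$. Because $3\vee(1+3s/2)<4$, the rate $\Psi$ is also polynomially faster than \eqref{old} throughout $-1/4<\theta<0$. For $s=1$ and $\theta=-1/5$, for instance, \eqref{old} is $n^{-2/15}$, whereas $\Psi=n^{-7/25}$ and $\Psib=n^{-3/10}$. Part (ii) shows that the exponents cannot be improved by letting the constants depend on the problem. The lower bounds concern the estimator \eqref{mccr} at the given scale, and are not minimax bounds over all estimators.

\subsection{Proofs of Theorems 1 and 2}

We begin with three lemmas. The first collects the symmetrization, contraction and Dudley inequalities \citep[Chapters 2 and 3]{kolt} and Talagrand's inequality in the form of \cite{bousquet}. For independent random signs $\omega_i$, let
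\[
R_n(\cF)=\E_\omega\sup_{g\in\cF}\Bigl|\frac1n\sum_{i=1}^n\omega_ig(x_i,y_i)\Bigr|.
\]

\begin{lemma}
Let $\cF$ be a class of measurable functions with values in $[-1,1]$, separable in the uniform norm. Put $v=\sup_\cF Pg^2$ and $\hat v=\sup_\cF P_ng^2$.
\begin{enumerate}
\item[(i)] $\E\sup_\cF|(P-P_n)g|\le2\E R_n(\cF)$ and $\E\hat v\le v+8\E R_n(\cF)$.
\item[(ii)] If $0\in\cF$, then $R_n(\cF)\lesssim n^{-1/2}\int_0^{\sqrt{\hat v}}\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N(\eta)$ is the covering number of $\cF$ in $L^2(P_n)$.
\item[(iii)] If $0\in\cF$ and $Z=\sup_\cF(P-P_n)g$, then for each $t>0$, with probability at least $1-e^{-t}$, we have $Z\le2\E Z+C(\sqrt{vt/n}+t/n)$.
\end{enumerate}
\end{lemma}

For a measurable set $\Omega\subset\cX$ and $b>0$, define
\begin{align*}
\cK_b&=\{(x,y)\mapsto1_\Omega(x)k_b(y-f(x)):f\in\cH\},\\
A_b&=\sup_{f\in\cH}\ \sup_{l=0,1,\dots}2^{-l}P_n\{x\in\Omega,\ |y-f(x)|<2^lb\}.
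\end{align*}
The Lipschitz property of $k_b$ bounds the entropy of $\cK_b$ by $C(b\eta)^{-s}$. The next lemma gains the factor $A_b^{s/2}$. The difficulty is that the set of small residuals depends on $f$. Passing to empirical $l^\infty$ covers, as in \cite{foster}, would cost logarithms, so we locate this set one scale at a time.

\begin{lemma}
Under Assumption 2, for every sample and all $b,\eta>0$, the class $\cK_b$ can be partitioned into at most $\exp\{CA_b^{s/2}(b\eta)^{-s}\}$ sets of $L^2(P_n)$-diameter at most $\eta$.
\end{lemma}

\begin{proof}
Let $I=\{i:x_i\in\Omega\}$. We may suppose that $I$ is nonempty, so that $A_b>0$. Let $U\subset\mathbb R^I$ consist of the vectors $((y_i-f(x_i))/b)_{i\in I}$ with $f\in\cH$. Given $S\subset I$ and $\eta'>0$, apply Assumption 2 to the points $(x_i)_{i\in S}$. It shows that any subset of $U$ splits into at most $\exp\{a(b\eta'/2)^{-s}\}$ cells, within each of which
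\[
\sum_{i\in S}(u_i-v_i)^2\le\eta'^2|S|.
\]

Fix $\tau>0$ and an integer $L\ge0$ with $|u_i|<2^L$ for all $u\in U$ and $i\in I$. Start from the partition $\mathcal P_{L+1}=\{U\}$. For $l=L,\dots,0$, construct $\mathcal P_l$ as follows. In each cell of $\mathcal P_{l+1}$ choose a representative $w$, and split that cell using
\[
S=\{i:|w_i|<2^{l+2}\},\qquad\eta'=2^{l/4}\tau.
\]
Here $|S|\le2^{l+2}nA_b$. Moreover,
\[
\log|\mathcal P_0|\le a(b\tau/2)^{-s}\sum_{l\ge0}2^{-ls/4}\lesssim(b\tau)^{-s}.
\]

Let $u,v$ lie in one cell of $\mathcal P_0$. For $l\ge1$ let $w^l$ be the representative of their cell in $\mathcal P_l$, and let $w^0=u$. For $0\le l\le L$ put
\[
S_l=\{i:|w_i^{l+1}|<2^{l+2}\},\qquad
e_{l,i}=(u_i-v_i)^2+(u_i-w_i^l)^2+(v_i-w_i^l)^2.
\]
By construction, $S_L=I$ and $\sum_{i\in S_l}e_{l,i}\le12\cdot2^{3l/2}\tau^2nA_b$.

Fix $i\in I$ and take the smallest $l$ with $i\in S_l$. We claim that
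\begin{equation}\label{claim}
(k_1(u_i)-k_1(v_i))^2\le4^{-l}e_{l,i}.
\end{equation}
For $l=0$ this holds because $k_1$ is $1$-Lipschitz. For $l\ge1$ we have $i\notin S_{l-1}$, so $|w_i^l|\ge2^{l+1}$. If $|u_i|\wedge|v_i|\le2^l$, then $e_{l,i}\ge4^l$, and \eqref{claim} follows from $0\le k_1\le1$. Otherwise it follows because $k_1$ is even and $|k_1'(r)|\le1/r\le2^{-l}$ for $r\ge2^l$.

Summing \eqref{claim} gives
\[
\frac1n\sum_{i\in I}(k_1(u_i)-k_1(v_i))^2\le12\tau^2A_b\sum_{l\ge0}2^{-l/2}\le41\tau^2A_b.
\]
Take $\tau=\eta/\sqrt{41A_b}$.
\end{proof}

For the rest of this section, put
\[
\lambda=\frac1{n\sigma^s}\ge\frac1n.
\]
We combine Lemma 2 with the usual localization argument \citep{bbm,kolt}.

\begin{lemma}
Let Assumptions 1 and 2 hold. Suppose that $\mu(x)\le\bar\mu$ on $\Omega$, and put $q=\rho_\cX(\Omega)$ and $\alpha=q\bar\mu+\lambda$. Then, for every $v>0$,
\begin{align}
\E\sup_{f\in\cH}|(P-P_n)1_\Omega g_f|&\lesssim\sqrt{\lambda\alpha},\label{global}\\
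\E\sup_{f\in\cH:\,P1_\Omega g_f^2\le v}|(P-P_n)1_\Omega g_f|
&\lesssim\lambda^{\frac12}\alpha^{\frac s4}v^{\frac{2-s}4}+(\lambda^2\alpha^s)^{\frac1{2+s}}.\label{local}
\end{align}
\end{lemma}

\begin{proof}
Let $b\ge\sigma$, and let $h^*\in\cK_b$ correspond to $f^*$. If $0\in\cF\subset h^*-\cK_b$, Lemma 1(ii) and Lemma 2 give
\begin{equation}\label{dudley}
R_n(\cF)\lesssim\lambda^{1/2}A_b^{s/4}\hat v^{(2-s)/4}.
\end{equation}
Since
\[
k_b(r)\le1\{|r|<b\}+\sum_{l\ge1}e^{-4^{l-1}}1\{|r|<2^lb\},
\]
every $h\in\cK_b$ satisfies $P_nh^2\le P_nh\lesssim A_b$. Thus $\hat v\lesssim A_b$ and $R_n(\{h^*\})\lesssim\sqrt{A_b/n}$. It follows that
\begin{equation}\label{rad}
R_n(\cK_b)\lesssim\sqrt{\lambda A_b}.
\end{equation}

Now use $1\{|r|<b\}\le ek_b(r)$ and \eqref{fourier}, followed by Lemma 1(i), \eqref{rad} and $A_{2^l\sigma}\le2^lA_\sigma$. We obtain
\[
\E A_\sigma\le eq\bar\mu+e\sum_{l\ge0}2^{-l}\E\sup_{h\in\cK_{2^l\sigma}}|(P-P_n)h|
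\lesssim q\bar\mu+\sqrt{\lambda\E A_\sigma}.
\]
As $\E A_\sigma\le1$ is finite, this yields $\E A_\sigma\lesssim\alpha$. Together with \eqref{rad}, it proves \eqref{global}.

Let $\cF$ be the class in \eqref{local} and $R=\E R_n(\cF)$. By \eqref{dudley}, H\"older's inequality and Lemma 1(i),
\[
R\lesssim\lambda^{1/2}\alpha^{s/4}(v+R)^{(2-s)/4}.
\]
The cases $R\le v$ and $R>v$ give the two terms of \eqref{local}.
\end{proof}

\noindent\textbf{Proof of Theorem 1.}
Take $b=\sigma$ and $u=0$ in \eqref{fourier}, and restrict the integral to $|\xi|\le c_0$. This gives $\mu(x)\gtrsim\sigma$. The same formula shows that, for all real $u$,
\begin{equation}\label{D}
D_x(u)=\frac\sigma{\sqrt\pi}\int e^{-\sigma^2\xi^2/4}\sin^2(\xi u/2)\varphi_x(\xi)\,d\xi.
\end{equation}
For $|u|\le2M$, restrict this integral to $|\xi|\le c_0\wedge\frac\pi{2M}$, where $\sin^2(\xi u/2)\ge\xi^2u^2/\pi^2$. We obtain $D_x(u)\gtrsim\sigma u^2$.

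Next, \eqref{D} gives $D_x(ju)\le j^2D_x(u)$ for integers $j$, as in the classical inequality for characteristic functions. Let $u\ne0$ and write $\mu=\mu(x)$. Since $k_\sigma$ is unimodal with maximum $1$ and integral $\sqrt\pi\sigma$,
\[
\sum_{j\in\mathbb Z}k_\sigma(r-ju)\le S:=1+\frac{\sqrt\pi\sigma}{|u|}\qquad(r\in\mathbb R).
\]
Let $N=\lceil2S/\mu\rceil\le3S/\mu$. Taking conditional expectations at $r=\varepsilon$, we find $1\le j\le N$ with $\E[k_\sigma(\varepsilon-ju)\mid X=x]\le\mu/2$. Hence $\mu/2\le D_x(ju)\le N^2D_x(u)$, and
\[
D_x(u)\ge\frac{\mu^3}{18S^2}\gtrsim\mu^3\Bigl(1\wedge\frac{u^2}{\sigma^2}\Bigr).
\]

Finally, $(r-r')^2\le r+r'$ for $r,r'\in[0,1]$, so \eqref{fourier} gives $V_x(u)\le2\mu$. Also $(k_\sigma')^2\le2\sigma^{-2}k_\sigma$. By the Cauchy--Schwarz inequality and \eqref{fourier},
\[
V_x(u)\le u^2\int_0^1\E[k_\sigma'(\varepsilon-ru)^2\mid X=x]\,dr\le\frac{2\mu u^2}{\sigma^2}.
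\]
Theorem 1 follows.\qed

\medskip
\noindent\textbf{Proof of Theorem 2.}
We prove \eqref{up} and \eqref{upb} together. Put $\Delta=\sigma\Psi$ for the former and $\Delta=\sigma\Psib$ for the latter. We may suppose that $\Delta<\sigma$, since otherwise the bound $\|f_z-f^*\|\le2M$ suffices.

For $q\in[0,1]$ and $\nu\in(0,1]$, define
\begin{equation}\label{phi}
\phi_\lambda(q,\nu)=\min\bigl\{(\lambda q\nu)^{\frac12},\ (\lambda^2q^s\nu^{3s-4})^{\frac1{2+s}}\bigr\}.
\end{equation}
The first entry is the minimum when $\lambda\ge q\nu^5$, and the second when $\lambda\le q\nu^5$. For \eqref{upb} we have $\Delta=\phi_\lambda(1,\sigma)$. For \eqref{up},
\begin{equation}\label{Delta}
\Delta=\begin{cases}
(\lambda^2\sigma^{3s-4})^{1/(2+s)}\wedge\lambda^{3/5},&s<4/3,\\
(\lambda\log(e/\sigma))^{3/5},&s=4/3,\\
\lambda^{2/(2+s)},&s>4/3.
\end{cases}
\end{equation}

\emph{Step 1: one level of concentration.}
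For $j\ge0$ let
\[
\mu_j=2^{-j},\qquad\Omega_j=\{x:\mu_j/2<\mu(x)\le\mu_j\},\qquad q_j=\rho_\cX(\Omega_j).
\]
We keep only the nonempty $\Omega_j$. By Theorem 1 they have $\mu_j\gtrsim\sigma$, so their number $J$ is $O(\log(e/\sigma))$. Consider the offset suprema (compare \citealp{liang})
\[
W_j=\sup_{f\in\cH}\Bigl\{(P-P_n)1_{\Omega_j}g_f-\frac18P1_{\Omega_j}g_f\Bigr\}.
\]
We claim that
\begin{equation}\label{Wj}
\E W_j\lesssim\lambda+\phi_\lambda(q_j,\mu_j).
\end{equation}
If $\lambda\ge q_j\mu_j^5$, this follows from \eqref{global}, because $P1_{\Omega_j}g_f\ge0$.

Suppose that $\lambda<q_j\mu_j^5$, and put $r_*=\phi_\lambda(q_j,\mu_j)$. Then $\alpha\le2q_j\mu_j$ in Lemma 3. Substituting $q_j>\lambda\mu_j^{-5}$ in the second entry of \eqref{phi} gives
\begin{equation}\label{rstar}
r_*\ge\lambda\mu_j^{-2}\ge(n\mu_j^2)^{-1}.
\end{equation}
For $r\ge r_*$ let
\[
Z_j(r)=\sup\{(P-P_n)1_{\Omega_j}g_f:f\in\cH,\ P1_{\Omega_j}g_f\le r\}\ge0.
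\]
Theorem 1 gives $V_x\lesssim\mu_j^{-2}D_x$ on $\Omega_j$. We may therefore apply \eqref{local} with $v=Cr\mu_j^{-2}$. Since $\mu_j^s\le\mu_j^{3s-4}$, it yields
\[
\E Z_j(r)\lesssim r_*^{\frac{2+s}4}r^{\frac{2-s}4}+r_*\lesssim\sqrt{rr_*}.
\]
By Lemma 1(iii) and \eqref{rstar}, for every $t'\ge1$ we have $Z_j(r)\le Ct'\sqrt{rr_*}$ with probability at least $1-e^{-t'}$. Thus $\E Z_j(r)^4\lesssim r^2r_*^2$, and
\[
\E\bigl(Z_j(r)-r/16\bigr)_+\le(16/r)^3\,\E Z_j(r)^4\lesssim r_*^2/r.
\]
Splitting $\cH$ according to the dyadic size of $P1_{\Omega_j}g_f$ gives
\[
W_j\le Z_j(r_*)+\sum_{l\ge1}\bigl(Z_j(2^lr_*)-2^lr_*/16\bigr)_+.
\]
Hence $\E W_j\lesssim r_*$, which proves \eqref{Wj}.

\emph{Step 2: summing the levels.}
We show that
\begin{equation}\label{sum}
\sum_j\E W_j\lesssim\Delta.
\end{equation}
Consider \eqref{up} first, and write $\Phi=\sum_j\phi_\lambda(q_j,\mu_j)$.
\begin{itemize}
\item If $s>4/3$, use the second entry of \eqref{phi} and $q_j\le1$. The resulting geometric series gives $\Phi\lesssim\lambda^{2/(2+s)}$.
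\item If $s=4/3$, H\"older's inequality gives $\Phi\le\lambda^{3/5}\sum_jq_j^{2/5}\le(\lambda J)^{3/5}$.
\item If $s<4/3$, the second entry and $\mu_j\gtrsim\sigma$ give $\Phi\lesssim(\lambda^2\sigma^{3s-4})^{1/(2+s)}$. Alternatively, use the first entry when $\mu_j\le\lambda^{1/5}$ and the second otherwise. Both geometric series are then $O(\lambda^{3/5})$.
\end{itemize}
So $\Phi\lesssim\Delta$ in all cases. Moreover, \eqref{Delta} and $\Delta<\sigma$ imply $\lambda\le\lambda^{2/(2+s)}\le\Delta<\sigma$. Therefore
\[
J\lambda\lesssim\lambda\log(e/\lambda)\lesssim\lambda^{2/(2+s)}\le\Delta,
\]
and \eqref{sum} follows from \eqref{Wj}.

For \eqref{upb} we have $\sigma\lesssim\mu(x)\le\sqrt\pi B\sigma$. Hence $J\lesssim1$ and $\Phi\lesssim\phi_\lambda(1,\sigma)=\Delta$. Also $\lambda\wedge\sigma\le\phi_\lambda(1,\sigma)<\sigma$, so $\lambda\le\Delta$. This proves \eqref{sum} here too.

\emph{Step 3: the confidence bound.}
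Let $Z(r)=\sup\{(P-P_n)g_f:f\in\cH,\ Pg_f\le r\}$. Then $Z(r)\le r/8+\sum_jW_j$, so $\E Z(r)\le r/8+C\Delta$.

Theorem 1 gives $V_x\lesssim\min\{\sigma^{-2}D_x,D_x^{1/3}\}$, and also $V_x\lesssim\sigma$ under Assumption 3. Define
\[
\begin{array}{lll}
v(r)=\min\{r/\sigma^2,r^{1/3}\},&\Lambda=\min\{t/(n\sigma^2),(t/n)^{3/5}\}&\text{for \eqref{up}},\\[3pt]
v(r)=\min\{r/\sigma^2,\sigma\},&\Lambda=\min\{t/(n\sigma^2),(\sigma t/n)^{1/2}\}&\text{for \eqref{upb}}.
\end{array}
\]
By Jensen's inequality, $Pg_f\le r$ implies $Pg_f^2\lesssim v(r)$. If $t/n>\sigma$, then $\Lambda\ge\sigma$ and the theorem is trivial. Otherwise $t/n\le\Lambda$.

Set $r_0=K(\Delta+\Lambda)$ with $K\ge1$, and $r_l=2^lr_0$. Checking each entry of $\Lambda$ shows that $\sqrt{v(r_0)t/n}\le r_0/\sqrt K$. Also $v(r_l)\le2^lv(r_0)$. Apply Lemma 1(iii) to $Z(r_l)$ with $2^lt$ in place of $t$. Outside an event of probability at most $\sum_{l\ge1}(\delta/2)^{2^l}\le\delta$, we have for all $l\ge1$
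\[
Z(r_l)\le\frac{r_l}4+C2^l\Bigl(\Delta+\frac{r_0}{\sqrt K}+\Lambda\Bigr)\le\frac{r_l}2,
\]
provided that $K$ is a large enough constant.

If $r_{l-1}<Pg_{f_z}\le r_l$ for some $l\ge1$, then $P_ng_{f_z}\le0$ gives $Z(r_l)>r_l/2$, a contradiction. So $Pg_{f_z}\le r_0$. By Theorem 1,
\[
\|f_z-f^*\|^2\lesssim\sigma^{-1}Pg_{f_z}\lesssim(\Delta+\Lambda)/\sigma,
\]
which is the assertion of Theorem 2.\qed

\section{Examples attaining the rates}

Three examples prove the three parts of Theorem 3. In all of them $f^*=0$, and the conditional noise is $N(0,\sigma^2/\nu^2)$ for some $\nu\in[\sigma,1]$ that may depend on $x$. The choice $\nu=\sigma$ gives standard Gaussian noise. Assumption 1 holds with $c_0=1$ and $C_0=e^{-1/2}$. A Gaussian integral gives
\[
\E[k_\sigma(\varepsilon-u)\mid X=x]=\frac\nu{\sqrt{\nu^2+2}}\exp\Bigl(-\frac{\nu^2u^2}{(\nu^2+2)\sigma^2}\Bigr),
\]
and so
\begin{equation}\label{gauss}
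\mu(x)\le\nu,\qquad D_x(u)\le\nu^3u^2/\sigma^2.
\end{equation}
We use hypercubes of bumps, as is customary for lower bounds. The next lemma measures how much the empirical criterion gains from the option of adding one bump.

\begin{lemma}
There is an absolute constant $\kappa_0\in(0,1]$ with the following property. Let $\rho_\cX(\Omega)=p$, and let the noise on $\Omega$ be $N(0,\sigma^2/\nu^2)$. Suppose that $m=np\nu$ and $\beta\in(0,1]$ satisfy
\[
m\ge1/8,\qquad\beta^2\nu^4m\le1.
\]
Let $0<\kappa\le\kappa_0$ and $0\le h\le\kappa\beta\sigma1_\Omega$, with $h=\kappa\beta\sigma$ on a set of mass at least $p/2$. Then $G_h=(-nP_ng_h)_+$ satisfies, with absolute constants,
\[
\E G_h\asymp(\E G_h^2)^{1/2}\asymp\kappa\beta\sqrt m.
\]
\end{lemma}

\begin{proof}
Put $\gamma=\kappa\beta$ and $W=-g_h(X,Y)$. Then $|W|\le\gamma$. By \eqref{gauss} and Theorem 1,
\[
-p\nu^3\gamma^2\le\E W\le0,\qquad\E W^2\le2p\nu\gamma^2.
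\]
The event $\{h(X)=\gamma\sigma,\ 2\le Y/\sigma\le3\}$ has probability $\gtrsim p\nu$, and $W\gtrsim\gamma$ on it. Since $\E W\le0$, we conclude that $\operatorname{Var}W\asymp p\nu\gamma^2$.

Let $Z=n(P-P_n)g_h$. Then $\E Z^2\asymp m\gamma^2$ and
\[
\E Z^4\le3(\E Z^2)^2+4\gamma^2\E Z^2\lesssim m^2\gamma^4.
\]
H\"older's inequality gives $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\gtrsim\gamma\sqrt m$. On the other hand, $n|\E W|\le m\nu^2\gamma^2\le\kappa\gamma\sqrt m$. As $G_h=(Z+n\E W)_+$ and $\E Z=0$,
\[
\E G_h\ge\tfrac12\E|Z|-\kappa\gamma\sqrt m\gtrsim\gamma\sqrt m
\]
for small $\kappa_0$. The upper bound follows from $G_h\le|Z|$.
\end{proof}

If $G$ is any finite sum of such variables, Minkowski's inequality gives $(\E G^2)^{1/2}\lesssim\E G$. By the Paley--Zygmund inequality,
\begin{equation}\label{PZ}
\Pr(G\ge\E G/2)\ge p_1
\end{equation}
for an absolute constant $p_1>0$. No independence between the summands is needed.

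\medskip
\noindent\textbf{Example 1 (proof of Theorem 3(i)).}
Suppose first that $n\sigma<1/2$. Let $\cX$ be one point, $\cH=\{0\}\cup[1/2,1]$ and $\varepsilon\sim N(0,1)$. Assumption 2 holds with $a$ depending only on $s$. We have $\E\sum_{i\ge2}k_\sigma(y_i)\le n\sigma<1/2$. By Markov's inequality and independence, the event
\[
y_1\in[1/2,1],\qquad\sum_{i\ge2}k_\sigma(y_i)<1-e^{-1}
\]
has probability bounded below by an absolute constant. On it, $\sum_ik_\sigma(y_i-f)$ is less than $1$ at $f=0$ and at least $1$ at $f=y_1$. Thus $f_z\ge1/2$, which suffices because $\Psi,\Psib\le1$.

In the remaining case we build a class in which a function can fit the noise at many points only if it makes an error at one fixed point $x_0$. For use in Example 2, we give this block of points a total mass $w\in(0,1]$. Put $N=nw$, assume $N\sigma\ge1/2$, and now let $\lambda=1/(N\sigma^s)$.

\emph{Parameters.} Choose $L$, $\lambda'$ and $\nu_1,\dots,\nu_L$ from the table, and put $q=1/L$.
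\begin{center}
\begin{tabular}{llll}
\toprule
Target&$L$&$\lambda'$&$\nu_j$\\
\midrule
$\Psib$&$1$&$\lambda\wedge\sigma$&$\sigma$\\
$\Psi$, $s<4/3$&$1$&$\lambda\wedge\sigma$&$\sigma\vee(\lambda')^{1/5}$\\
$\Psi$, $s=4/3$&$1+\lfloor\frac13\log_2(1/\sigma)\rfloor$&$\lambda\wedge(\sigma^{5/3}/L)$&$2^{1-j}$\\
$\Psi$, $s>4/3$&$1$&$\lambda\wedge\sigma$&$1$\\
\bottomrule
\end{tabular}
\end{center}
Write $\psi$ for the target rate at $(N,\sigma)$. In each row,
\begin{equation}\label{choice}
q\nu_j\ge\sigma\ge\lambda',\qquad\sum_{j=1}^L\phi_{\lambda'}(q,\nu_j)\gtrsim\sigma\psi.
\end{equation}
Indeed, in the first row the sum is $\phi_\lambda(1,\sigma)\wedge\sigma$. In the second it is $(\lambda')^{3/5}$ if $\lambda'\ge\sigma^5$, and $(\lambda^2\sigma^{3s-4})^{1/(2+s)}$ otherwise. In the third, $q,\nu_j\ge\sigma^{1/3}$ and $\lambda'\le q\nu_j^5$, so the sum is $(L\lambda')^{3/5}=(L\lambda)^{3/5}\wedge\sigma$. In the fourth it is $(\lambda')^{2/(2+s)}$.

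\emph{The problem.} Define
\[
\beta_j=1\wedge\Bigl(\frac{\lambda'}{q\nu_j^5}\Bigr)^{\frac1{2+s}},\qquad
d_j=\lceil N\lambda'\beta_j^{-s}\rceil,\qquad b_j=\kappa_0\beta_j\sigma.
\]
The point $x_0$ has mass $w/2$ and noise $N(0,1)$. For each $j$ there are $d_j$ further points, each with mass $wq/(2d_j)$, noise $N(0,\sigma^2/\nu_j^2)$ and \emph{height} $b_j$. Fix $\tau\in(0,1]$. The class consists of the zero function and of all functions that equal $\tau$ at $x_0$ and, at every other point, equal either zero or the height of that point.

We have $d_j\le2b_j^{-s}$. When $L>1$, the numbers $b_j^{-s}$ form a geometric progression with ratio $1/4$. Hence at most $3\eta^{-s}$ points have height at least $\eta$. Rounding smaller heights to zero gives a uniform $\eta$-cover of size at most $1+2^{3\eta^{-s}}$. For $\eta\ge1$ the zero function alone is a cover. Assumption 2 therefore holds with $a=3$ and $M=1$.

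\emph{The gain.} At a point of group $j$, the parameter of Lemma 4 is $m_j=Nq\nu_j/(2d_j)$. It satisfies
\[
\frac14\min\Bigl\{Nq\nu_j,\frac{q\nu_j\beta_j^s}{\lambda'}\Bigr\}\le m_j\le\frac{q\nu_j\beta_j^s}{\lambda'}.
\]
The right side is at most $\beta_j^{-2}\nu_j^{-4}$, with equality if $\beta_j<1$. If $\beta_j=1$, it is at least $1$ by \eqref{choice}. Also $Nq\nu_j\ge N\sigma\ge1/2$. So both conditions of Lemma 4 hold.

Let $G$ be the sum of $G_h$ over the one-point bumps $h$ at the points other than $x_0$. Then
\[
\E G\gtrsim\sum_jd_j\beta_j\sqrt{m_j}
\gtrsim N\sum_j\beta_j^{1-s/2}\sqrt{\lambda'q\nu_j}
=N\sum_j\phi_{\lambda'}(q,\nu_j).
\]
By \eqref{PZ} and \eqref{choice}, there is $c_1>0$, depending only on $s$, such that
\begin{equation}\label{gain}
\Pr(G\ge c_1N\sigma\psi)\ge p_1.
\end{equation}

\emph{The cost.} The minimum of $nP_ng_f$ over the nonzero functions of the class is $T-G$, where
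\[
T=\sum_{i:x_i=x_0}\chi(y_i),\qquad\chi(y)=k_\sigma(y)-k_\sigma(y-\tau).
\]
Split the standard normal density $\pi_0$ as $\pi_1+\pi_2$, with $\pi_1(y)=\pi_0(y)\wedge\pi_0(\tau-y)$. Generate the observations at $x_0$ from this mixture, and write $T=T_1+T_2$ according to their labels.

The reflection $y\mapsto\tau-y$ preserves $\pi_1$ and changes the sign of $\chi$. Thus $T_1$ is symmetric conditionally on $(G,T_2)$. The part $\pi_2$ is supported on $y\le\tau/2$, where $\chi\ge0$. Hence $T_2\ge0$, and $\E T_2=\E T\le N\sigma\tau^2$ by \eqref{gauss}.

Put $c_2=1\wedge(c_1p_1/2)$ and suppose that $0<\tau^2\le c_2\psi$. Markov's inequality and \eqref{gain} give $\Pr(T_2<G)\ge p_1/2$. By the conditional symmetry, $\Pr(T<G)\ge p_1/4$. On this event every minimizer equals $\tau$ at $x_0$, so
\begin{equation}\label{block}
\|f_z-f^*\|^2\ge w\tau^2/2.
\end{equation}
Taking $w=1$ and $\tau^2=c_2\psi$ proves (i).\qed

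\medskip
\noindent\textbf{Example 2 (proof of Theorem 3(ii)).}
We treat $\Psi$; the proof for $\Psib$ is identical. For $l\ge1$, take the block of Example 1 with sample size $n_l$ and
\[
w_l=2^{-l},\qquad\sigma_l=n_l^\theta,\qquad\tau_l^2=c_24^{-l}\Psi(n_l,\sigma_l).
\]
This value of $\tau_l$ is admissible because $\Psi$ is nonincreasing in its first argument. Let $\underline b_l$ be the smallest height in block $l$, and put $\underline b_0=1$. Since $-1<\theta<0$, we can choose the $n_l$ successively so that
\[
n_lw_l\sigma_l\ge1,\qquad\log n_l\ge8^l,\qquad\sigma_l\le\underline b_{l-1}/2.
\]
Let $\cX$ be the one-point compactification of the disjoint union of the blocks. Give the added point mass zero and noise $N(0,1)$. Let $\cH$ be the product of the block classes, with value zero at the added point. Its members are bounded by $2^{-l}$ on block $l$, so $\cH$ is compact in $C(\cX)$.

To cover $\cH$ uniformly at radius $\eta<1$, we need only consider the first $\lfloor\log_2(1/\eta)\rfloor$ blocks. Let $K$ be the last block with a height at least $\eta$, if there is one. It contains at most $3\eta^{-s}$ such points. A block $l<K$ contains at most $3\underline b_l^{-s}\le3(2^{K-l}\eta)^{-s}$ of them. The product of the covers from Example 1 thus has logarithmic size $O(\log(1/\eta)+\eta^{-s})=O(\eta^{-s})$. This verifies Assumption 2.

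The minimization \eqref{mccr} separates over the blocks. At $n=n_l$, \eqref{block} therefore gives, with probability at least $p_1/4$,
\[
\|f_z-f^*\|^2\ge\frac{c_2}2\,8^{-l}\Psi(n_l,\sigma_l)\ge\frac{c_2\Psi(n_l,\sigma_l)}{2\log n_l}.
\]
This proves (ii).\qed

\medskip
\noindent\textbf{Example 3 (proof of Theorem 3(iii)).}
The H\"older ball satisfies Assumption 2 by \citet[Theorem 2.7.1]{vw}. Let $\lambda=1/(n\sigma^s)$, so that $\lambda\le\sigma^5$. Put
\[
\beta=(\lambda/\sigma^5)^{\frac1{2+s}},\qquad
\psi=(\beta\sigma)^2=(n\sigma^3)^{-\frac2{2+s}},\qquad
d=\lceil(\beta\sigma)^{-s}\rceil.
\]
Divide $[0,1]$ into $d$ equal intervals. Inside each, place a rescaled copy of a fixed smooth bump that attains its maximum $\kappa\beta\sigma$ on the middle half. Since $\beta\sigma\le(2/d)^{1/s}$, every sum of distinct bumps lies in $\cH$ if $\kappa=\kappa(s)\le\kappa_0$ is small enough.

Lemma 4 applies with $\nu=\sigma$, because $m=n\sigma/d$ lies between $\frac12\beta^{-2}\sigma^{-4}$ and $\beta^{-2}\sigma^{-4}$. As $d\beta\sqrt m\asymp n\sigma\psi$, \eqref{PZ} gives a constant $c_3>0$ with
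\begin{equation}\label{hgain}
\Pr\Bigl(\sup_{f\in\cH}(-P_ng_f)\ge c_3\sigma\psi\Bigr)\ge p_1.
\end{equation}

Functions close to $f^*$ cannot gain this much. If $\|f\|^2\le\zeta\psi$, Theorem 1 and \eqref{gauss} give $Pg_f^2\le2\zeta\psi/\sigma$. Also $-P_ng_f\le(P-P_n)g_f$. Applying \eqref{local} with $\Omega=\cX$ and $\alpha\le2\sigma$ yields
\[
\E\sup_{f\in\cH:\,\|f\|^2\le\zeta\psi}(-P_ng_f)\lesssim\bigl(\zeta^{\frac{2-s}4}+\sigma^{\frac{4-2s}{2+s}}\bigr)\sigma\psi.
\]
This supremum is nonnegative. If $\zeta$ and $\sigma_0$ are small enough, Markov's inequality shows that it reaches $c_3\sigma\psi$ with probability at most $p_1/2$. By \eqref{hgain}, with probability at least $p_1/2$ every minimizer has $\|f_z\|^2>\zeta\psi$. This proves (iii), and with it Theorem 3.\qed

\section{Conclusion}

For symmetric noise with a positive Fourier transform, the worst-case learning rate of MCCR is $\Psi(n,\sigma)$, and it is $\Psib(n,\sigma)$ when the noise densities are uniformly bounded. Both rates are exact up to constants at every sample size and every scale $\sigma\le1$, so they determine how quickly the scale may tend to zero. The transition at $s=4/3$ comes from regions where the noise is highly concentrated. A rich hypothesis space can gain enough by overfitting there to pay for a large error elsewhere. Our examples for $\Psi$ use heteroscedastic noise and nonconvex hypothesis spaces, and we have not determined whether excluding either feature improves the rate.

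\end{document}
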